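\documentclass{llncs}
\usepackage{fullpage,amsmath,amssymb,algorithm,algorithmic}
\newcommand{\CRMM}{\mbox{\sf CRMM}}
\newcommand{\NP}{\mbox{\sf NP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reduce}{\textsc{Reduce}}

\title{Classified Rank-Maximal Matchings Beyond Laminarity:\\ Almost-Linear Time for Matroidal Classifications of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study rank-maximal matchings in a bipartite graph with $m$ ranked edges, where each vertex places upper quotas on classes of its neighbors. Nasre, Nimbhorkar and Pulath solved this problem in $O(m^2)$ time for laminar classes, and showed that it is \NP-hard in general.

We extend their algorithmic result to classes that cross, and speed it up. Call a classification \emph{matroidal} if its feasible sets form a matroid. Its \emph{width} $\Delta$ measures the largest group of classes connected by crossings. Laminar classifications are matroidal and have width one. For matroidal classifications, after linear-time preprocessing of the class lists, we find a rank-maximal matching in $m^{1+o(1)}\Delta^{O(1)}$ time with high probability, or in $m^{1+o(1)}2^{O(\Delta)}$ time deterministically. Neither bound depends on the number of ranks, the degrees or the quotas. We also show that any one non-matroidal classification makes the problem \NP-hard. So if finitely many types of classification are allowed besides the laminar ones, the problem is either solvable in almost-linear time or \NP-hard.

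The algorithm maintains the tight cuts of a network of submodular constraints. A single potential function pays for this work over all the ranks.
\end{abstract}

\section{Introduction}

An instance of our problem consists of a set $A$ of applicants, a set $P$ of posts, and a bipartite graph $G=(A\cup P,E)$ with $m=|E|$ edges and no isolated vertices. The preferences of the applicants, which may contain ties, partition $E$ into sets $E_1,\dots,E_r$. The edges in $E_i$ have \emph{rank} $i$. We discard empty ranks, so $r\le m$. Each vertex $u$ has a quota $q(u)$ and a list of subsets of its neighborhood $N(u)$, called \emph{classes}. Each class $C$ has a quota $q(C)$. All quotas are non-negative integers. We call the set $N(u)$, together with these classes and quotas, the \emph{classification} of $u$.

\begin{definition}
A set $I\subseteq N(u)$ is \emph{feasible at $u$} if $|I|\le q(u)$ and $|I\cap C|\le q(C)$ for every class $C$ of $u$. A set $M\subseteq E$ is a \emph{feasible matching} if the partners of each vertex form a feasible set at that vertex. It is \emph{rank-maximal} if its \emph{signature} $(|M\cap E_1|,\dots,|M\cap E_r|)$ is lexicographically largest among feasible matchings.
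\end{definition}

Finding such a matching is the \emph{classified rank-maximal matching} problem (\CRMM) of Nasre, Nimbhorkar and Pulath~\cite{NNP}. Two classes \emph{cross} if they intersect and neither contains the other. A classification with no crossing classes is \emph{laminar}. The main theorem of~\cite{NNP} is an $O(m^2)$-time algorithm for laminar classifications. The same paper proves \NP-hardness using certain non-laminar ones.

Classes cross as soon as quotas are set on two different attributes, such as region and subject. We ask which of these classifications still admit a fast algorithm. The answer uses two notions.

\begin{definition}
A classification is \emph{matroidal} if its feasible sets are the independent sets of a matroid.
\end{definition}

\begin{definition}
A \emph{cluster} is a connected component of the graph on the classes of $u$ in which crossing classes are adjacent. The \emph{support} $U_K$ of a cluster $K$ is the union of its classes. The \emph{atoms} of $K$ partition $U_K$, with two elements in the same atom if they lie in the same classes of $K$. The \emph{width} of the classification is the least $\Delta\ge1$ such that every cluster has at most $\Delta$ classes and at most $\Delta$ atoms.
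\end{definition}

Laminar classifications are exactly those of width one, and they are all matroidal. Bounding the width does not bound the size of a class, the number of clusters, or the depth to which clusters are nested.

As an example, consider a post with $100$ seats. It accepts at most $60$ applicants from a region $X$, at most $60$ from a subject $Y$, and at most $20$ from $X\cap Y$. When $X$ and $Y$ cross, this classification has width $3$, however many applicants there are. It is matroidal by Edmonds' construction of matroids from submodular functions on intersecting families~\cite{Edm}, because $60+60\ge 20+100$.

For a second example, identify six applicants with the edges of $K_4$. Give each triangle quota $2$ and give the post quota $3$. The feasible sets are the forests of $K_4$. This matroid is not a gammoid~\cite{Oxl}, so it cannot be modeled by routing one unit from each chosen applicant to a sink in an ordinary flow network.

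\subsection{Our Contribution}

Running times refer to a word RAM. In the first theorem, the algorithm is promised that the classifications are matroidal and does not test this.

\begin{theorem}\label{thm:main}
Suppose that every classification is matroidal and has width at most $\Delta$. After preprocessing in time linear in the input length, \CRMM\ can be solved
\begin{enumerate}
\item[(a)] in $m^{1+o(1)}\Delta^{O(1)}$ time by a randomized algorithm that is correct with probability at least $1-1/m$, and
\item[(b)] in $m^{1+o(1)}2^{O(\Delta)}$ time by a deterministic algorithm.
\end{enumerate}
\end{theorem}

The randomized bound is almost linear for $\Delta=m^{o(1)}$, and the deterministic one for $\Delta=o(\log m)$. The theorem of~\cite{NNP} concerns $\Delta=1$. The next result shows that the matroid assumption cannot be relaxed for even one type of classification, unless ${\sf P}=\NP$.

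\begin{theorem}\label{thm:hard}
Let $\Gamma$ be any fixed classification that is not matroidal. Then \CRMM\ is \NP-hard even if all edges have rank $1$, some posts carry a copy of $\Gamma$, and all other vertices have quota one and no classes.
\end{theorem}

A finite set of classifications has bounded width, so the two theorems give a dichotomy.

\begin{corollary}
Fix a finite set $\mathcal G$ of classifications, and consider the instances in which each classification is laminar or a copy of a member of $\mathcal G$. If all members of $\mathcal G$ are matroidal, then \CRMM\ is solvable deterministically in $m^{1+o(1)}$ time after linear-time preprocessing. Otherwise it is \NP-hard.
\end{corollary}

\noindent{\bf Related work:}
Irving et al.~\cite{IKMMP} find a one-to-one rank-maximal matching on $n$ vertices in $O(\min(n+r,r\sqrt n)\,m)$ time, and Paluch~\cite{Pal} treats vertex capacities. The algorithm of~\cite{NNP} computes one maximum flow per rank. With the flow algorithms of Chen et al.~\cite{CKL} or Wice~\cite{Wice}, it takes $rm^{1+o(1)}$ or expected $rm\log^{O(1)}m$ time. Here $r$ can be of order $m$.

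Matroids generalize laminar quotas in work on stable and popular matchings~\cite{FK,Kam}. For matroidal classifications of any width, \CRMM\ is a weighted matroid intersection problem, so a polynomial bound is classical~\cite{Sch}. The contribution of Theorem~\ref{thm:main} is the running time. The weights that encode rank-maximality have $\Theta(r\log m)$ bits, so scaling algorithms~\cite{Tu,EN} lose a factor $r$. So does the decomposition into unweighted problems by Huang, Kakimura and Kamiyama~\cite{HKK}. Axiotis et al.~\cite{AKMSV} reduce the minimization of a sum of small submodular functions to maximum flow. In our setting, that is the cut problem for a single rank.

\medskip
\noindent{\bf Our technique:}
We replace the classification trees of~\cite{NNP} by trees of clusters. This gives a polymatroidal network in the sense of Lawler and Martel~\cite{LM}. Until its rank is reached, an edge of $G$ is kept as two independent halves. Then joining the halves, increasing the number of matched edges and freezing a tight cut all shrink the set of solutions. As a result, one dual potential serves for all ranks. We never compute a flow for an individual rank.

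Several ingredients come from earlier work. We decrease the potential with the dynamic min-ratio cut structure of van den Brand et al.~\cite{BCK}. They introduced it for decremental flows and strong components, and the idea of following a shrinking problem in the dual is theirs. Li~\cite{Li} and Li and Wice~\cite{LW} also use the structure as a black box. Approximating a small submodular function by a graph is the approach of~\cite{AKMSV}. Our randomized smoothing is the conjugate of the entropic barrier of Bubeck and Eldan~\cite{BE}. Barriers evaluated by sampling were applied to decomposable problems by Dong et al.~\cite{DJLPY}.

\medskip
\noindent{\em Organization of the paper:}
Section~\ref{sec:net} builds the network and establishes its properties. Section~\ref{sec:algo} gives the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}.

\section{Matroidal \CRMM}\label{sec:net}

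In this section and the next, all classifications are matroidal and have width at most $\Delta$. We assume that $m$ exceeds a suitable absolute constant. For a vector $x$ we write $x(S)=\sum_{v\in S}x(v)$, and $\one_S$ is the indicator vector of $S$.

\subsection{Construction of the network}

We regard the classes of $u$ as subsets of the set $E(u)$ of edges at $u$. Let $\rho_u(X)$ be the largest size of a subset of $X\subseteq E(u)$ that is feasible at $u$. This is a matroid rank function, so it is monotone and submodular. As in~\cite{NNP}, we add the class $E(u)$ with quota $q(u)$ and all singletons with quota $1$. We merge equal classes, keeping the smaller quota. These changes preserve feasibility and do not increase the width.

The following structure of crossing families is well known; see~\cite{Dah,CHL}.

\begin{lemma}\label{lem:tree}
Let $K$ be a cluster of $u$.
\begin{enumerate}
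\item[(i)] A class of $u$ outside $K$ contains $U_K$, is disjoint from $U_K$, or lies in an atom of $K$.
\item[(ii)] If $K'$ is another cluster of $u$ and the two supports meet, then the support of one of them lies in an atom of the other.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $C\notin K$. Suppose that $C$ contains $D\in K$ and that $D'$ crosses $D$. Then $C$ meets $D'$ and $C\not\subseteq D'$, so $C\supseteq D'$. By connectivity, $C\supseteq U_K$. If instead $C$ contains no class of $K$, then it lies inside or is disjoint from each of them. This gives the other two cases.

(ii) Since classes are distinct, it cannot happen that both clusters have a class containing the other's support. Say no class of $K'$ contains $U_K$. By (i), each class of $K'$ lies in an atom of $K$ or outside $U_K$. Crossing classes intersect, so all of them lie in the same atom.
\qed
\end{proof}

Place $K'$ below $K\ne K'$ if $U_{K'}$ lies in an atom of $K$. By Lemma~\ref{lem:tree}, this arranges the clusters of $u$ in a tree. The root is $\{E(u)\}$ and the leaves are the singleton classes. Each atom of a non-leaf cluster is partitioned by the supports of the children that lie in it. We say that these children are \emph{attached} to the atom.

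A cluster with several classes has at least three children. If a one-class cluster has only one child, that child has several classes. Hence all the trees together have $O(m)$ clusters and atoms. The clusters can be found in linear time~\cite{Dah,CHL}. The atoms and trees then follow in linear time, by partition refinement and by sorting the supports by size. This is the preprocessing in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:eval}
After $m\Delta^{O(1)}$ further time, $\rho_u$ can be evaluated on any union of atoms of one cluster in $\Delta^{O(1)}$ time.
\end{lemma}
\begin{proof}
For an atom or a support $X$, let $\bar q(X)$ be the least quota of a class containing $X$. These numbers are computed from the root down. For a leaf, $\rho_u(X)=\bar q(X)$. For any other atom $X$, every class meeting $X$ contains $X$ or lies in the support of an attached child. Therefore
\[
\rho_u(X)=\min\Bigl\{\bar q(X),\ \sum_{K'\text{ attached to }X}\rho_u(U_{K'})\Bigr\}.
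\]
Now let $z$ be a non-negative integer vector indexed by the atoms of $K$. By Lemma~\ref{lem:tree}(i), some feasible subset of $U_K$ has $z_X$ elements in each atom $X$ if and only if
\[
z_X\le\rho_u(X)\ \text{ for all }X,\qquad \sum_{X\subseteq C}z_X\le q(C)\ \text{ for all }C\in K,\qquad \sum_X z_X\le \bar q(U_K).
\]
Given a set of atoms, start from $z=0$ and raise their coordinates one after another as far as possible. The result describes a maximal feasible subset of their union. In a matroid, such a subset has maximum size. So we can compute $\rho_u$ on all atoms and supports from the leaves up, and then answer each query in the same way.
\qed
\end{proof}

\begin{definition}
A \emph{block} is a non-empty node set $U$ with an integer-valued submodular function $f$ on its subsets, where $f(\emptyset)=0$. Its base polytope is
\[
B(f)=\{x\in\mathbb R^U: x(S)\le f(S)\text{ for all }S\subseteq U,\ x(U)=f(U)\}.
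\]
A \emph{network} on a node set $V$ is a collection of blocks $(V_j,f_j)$ with $V_j\subseteq V$ and $\sum_jf_j(V_j)=0$. A \emph{circulation} is a choice of $x_j\in B(f_j)$ for each $j$ such that $\sum_jx_j=0$, where $x_j$ is extended by zeros to $V$.
\end{definition}

We read $x_j(v)$ as the amount that block $j$ takes from node $v$. An \emph{arc} $(a,b)$ with bounds $[\ell,h]$ is the block with $f(\{a\})=h$, $f(\{b\})=-\ell$ and $f(\{a,b\})=0$. Its \emph{flow} is $x(a)$. The \emph{components} of a network are those of the hypergraph with edges $V_j$.

The initial network $H_0$ has nodes $s$ and $t$, and one node for each atom of each cluster. The two leaves of an edge $e$ give a node $e^A$ on the applicant side and a node $e^P$ on the post side. The \emph{top} of a cluster is the node of the atom to which it is attached. For a root, the top is $s$ on the applicant side and $t$ on the post side. The blocks are as follows.
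\begin{itemize}
\item Each cluster of a post $u$ gives a block on its atoms and its top. For a set $S$ of atoms, $f(S)=\rho_u(\bigcup S)$ and $f(S\cup\{\text{top}\})=0$. This function is submodular because $\rho_u$ is monotone and submodular. The block takes amounts $z_X\ge0$ from the atoms and delivers their sum to the top, subject to $z(S)\le\rho_u(\bigcup S)$ for all $S$.
\item Each cluster of an applicant gives the same block with the direction reversed. Formally, $f(S)$ is replaced by $f(U\setminus S)$, which negates $B(f)$.
\item Each edge $e$ gives two \emph{half-arcs} $(e^A,s)$ and $(t,e^P)$ with bounds $[0,1]$.
\end{itemize}
The sizes of the blocks sum to $O(m)$. Let $k$ be the largest size, so that $2\le k\le\min\{\Delta,m\}+1$.

\subsection{Properties of the network}

A \emph{pair} $(M_A,M_P)$ consists of a set $M_A\subseteq E$ that is feasible at all applicants and a set $M_P\subseteq E$ that is feasible at all posts.

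\begin{lemma}\label{lem:pairs}
The integral circulations of $H_0$ correspond bijectively to the pairs. The sets $M_A$ and $M_P$ record which half-arcs carry flow on the two sides.
\end{lemma}
\begin{proof}
Fix the flows on the applicant-side half-arcs. Conservation at the atom nodes forces $z_X=|M_A\cap X|$ for every atom $X$, and then conservation holds at $s$ too. The blocks require $|M_A\cap Y|\le\rho_u(Y)$ for every union $Y$ of atoms of a cluster. A feasible set satisfies these constraints. Conversely, they imply feasibility, since every class $C$ is such a union and $\rho_u(C)\le q(C)$. The post side is symmetric.
\qed
\end{proof}

For a network, a set $S\subseteq V$ and a vector $\pi\in\mathbb R^V$, define
\[
F(S)=\sum_jf_j(S\cap V_j),\qquad \hat f_j(\pi)=\max_{x\in B(f_j)}\ip{\pi}{x},\qquad \hat F(\pi)=\sum_j\hat f_j(\pi).
\]
We use four standard facts~\cite{Edm,Fuj,GLS,Sch}.
\begin{enumerate}
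\item[(F1)] By the greedy algorithm, $\max_{x\in B(f)}x(S)=f(S)$, and $\hat F(\pi)=\int_{-\infty}^{\infty}F(\{v:\pi(v)>\lambda\})\,d\lambda$.
\item[(F2)] A circulation exists if and only if $F(S)\ge0$ for all $S$. In that case an integral circulation exists. (This is the identity $B(F)=\sum_jB(f_j)$, which also holds for integer points.)
\item[(F3)] For $\emptyset\ne T\subsetneq U$, the face $x(T)=f(T)$ of $B(f)$ is the product of two base polytopes. They belong to the restriction of $f$ to $T$ and to the function $S\mapsto f(S\cup T)-f(T)$ on $U\setminus T$.
\item[(F4)] A submodular function given by a value oracle can be minimized in polynomial time, also over the sets that contain one given node and avoid another.
\end{enumerate}

To \emph{split} a block at $T$ is to replace it by the two blocks in (F3). A split is \emph{safe} if every circulation has $x(T)=f(T)$, so that no circulation is lost. Splitting an arc \emph{freezes} its flow at one of its bounds. An arc is \emph{present} until it is split or removed. Every piece obtained by repeatedly splitting $f$ has a function of the form $S\mapsto f(S\cup D)-f(D)$. Thus all our blocks have values $O(m)$ in absolute value, and can be evaluated in $\Delta^{O(1)}$ time.

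Call $T$ \emph{proper} if $\emptyset\ne T\subsetneq U$. A block is \emph{irreducible} if $f(T)+f(U\setminus T)>f(U)$ for all proper $T$. Otherwise (F4) finds a proper $T$ with equality. Splitting there leaves the polytope unchanged, so it is safe.

A set $S\subseteq V$ is \emph{tight} if $F(S)=0$. It \emph{cuts} block $j$ if $S\cap V_j$ is a proper subset of $V_j$ in the above sense. A network is \emph{reduced} if it has a circulation, its blocks are irreducible, and no tight set cuts a block.

\begin{lemma}\label{lem:tight}
\begin{enumerate}
\item[(i)] In a reduced network, raising the lower bound of a present arc by one leaves a network that has a circulation.
\item[(ii)] Suppose that a network has a circulation and $\hat F(\pi)\le\Lambda$. Let $T\subseteq V_j$ be proper with $\min_T\pi-\max_{V_j\setminus T}\pi>\Lambda$. Then splitting block $j$ at $T$ is safe.
\end{enumerate}
\end{lemma}
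\begin{proof}
(i) The arc is irreducible, so its bounds differ. The change lowers $F(S)$ by at most one, and only for sets $S$ that cut the arc. Those sets had $F(S)\ge1$, so (F2) applies.

(ii) The integrand in (F1) is a non-negative integer. It must therefore vanish for some $\lambda$ strictly between $\max_{V_j\setminus T}\pi$ and $\min_T\pi$. This gives a tight set $S$ with $S\cap V_j=T$. Every circulation satisfies $0=\sum_ix_i(S\cap V_i)\le F(S)=0$, so equality holds term by term.
\qed
\end{proof}

To find tight sets quickly, we approximate each block by an undirected graph. The \emph{slack} of a point $x\in B(f)$ is the function $\sigma(S)=f(S)-x(S)$. It is non-negative and submodular, and $\sigma(\emptyset)=\sigma(U)=0$. For distinct $a,b\in U$ put
\begin{equation}\label{eq:w}
c(a,b)=\min\{\sigma(S):a\in S,\ b\notin S\},\qquad w(ab)=\min\{c(a,b),c(b,a)\}.
\end{equation}
These numbers can be computed by (F4). Let $w(\partial S)$ be the total weight of the pairs separated by $S$.

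\begin{lemma}\label{lem:graph}
\begin{enumerate}
\item[(i)] For every $S\subseteq U$ we have $w(\partial S)\le k^2\sigma(S)$.
\item[(ii)] Every $d\in\mathbb R^U$ can be written as $d=\sum_{S\subseteq U}\eta_S\one_S$ with
\[
\sum_S|\eta_S|\,\sigma(S)\le k^3\sum_{\{a,b\}}w(ab)\,|d(a)-d(b)|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Each pair separated by $S$ has weight at most $\sigma(S)$, which gives (i).

For (ii), decompose $d$ into a multiple of $\one_U$ and a non-negative combination of the indicators of its upper level sets. The right-hand side is additive over this decomposition. So it suffices to treat $d=\one_T$. Put $\mu=w(\partial T)$.

Write $a\to b$ if $a=b$ or $c(a,b)>\mu$. This relation is transitive, because $c(a,b')\ge\min\{c(a,b),c(b,b')\}$ for distinct $a,b,b'$. Let $D_a=\{b:a\to b\}$. For each $b\notin D_a$, choose a set of slack at most $\mu$ that contains $a$ and avoids $b$. Each of these sets contains $D_a$, so their intersection is $D_a$. (If there is no such $b$, then $D_a=U$.)

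Both $\sigma(X\cap Y)$ and $\sigma(X\cup Y)$ are at most $\sigma(X)+\sigma(Y)$. Hence $\sigma(D_a)\le k\mu$. A set closed under $\to$ is a union of at most $k$ sets $D_a$, so its slack is at most $k^2\mu$.

If $a\to b$ and $b\to a$ with $a\ne b$, then $w(ab)>\mu$, so $T$ does not separate $a$ from $b$. Thus $T$ is a union of equivalence classes of $\to$. List the equivalence classes so that each prefix is closed under $\to$. Then $\one_T$ is a combination of the indicators of these at most $k$ prefixes, with coefficients in $\{0,\pm1\}$.
\qed
\end{proof}

Finally, we replace $\hat f$ by a smooth function whose gradient changes slowly relative to the slacks. The next lemma has a randomized version, in which $\theta=k$. It also has a deterministic version, in which $\theta=2^k$ and we assume $2^k\le2m$. In both versions $\theta\le 2m$.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $c_0\ge2$ with the following property. Each irreducible block $(U,f)$ with $|U|\ge2$ has a differentiable function $\psi$ on $\mathbb R^U$ with $\psi(\pi+\lambda\one_U)=\psi(\pi)+\lambda f(U)$, whose gradient $x_\pi$ lies in $B(f)$. Let $\sigma_\pi$ be the slack of $x_\pi$. If the entries of $\pi$ differ by at most $m^{O(1)}$, then:
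\begin{enumerate}
\item[(i)] $\hat f(\pi)-O(\theta\log m)\le\psi(\pi)\le\hat f(\pi)$.
\item[(ii)] $\sigma_\pi(S)\ge m^{-O(1)}$ for all proper $S$.
\item[(iii)] If $\pi'-\pi=\sum_S\eta_S\one_S$ and $\delta:=\sum_S|\eta_S|\sigma_\pi(S)\le1/c_0$, then $|x_{\pi'}(S)-x_\pi(S)|\le c_0\delta\,\sigma_\pi(S)$ for all $S$.
\item[(iv)] Given $m^{-O(1)}\le\varepsilon\le1/2$, we can compute a point $\tilde x$ with $O(\log m)$-bit entries such that $|\tilde x(S)-x_\pi(S)|\le\varepsilon\sigma_\pi(S)$ for all $S\subseteq U$. The randomized version takes $(\Delta\varepsilon^{-1}\log m)^{O(1)}$ time and fails with probability at most $m^{-c}$, for any desired constant $c$. The deterministic version takes $2^{O(\Delta)}\log^{O(1)}m$ time.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $B=B(f)$. Choose $L=m^{O(1)}$ with $L\ge2k$ and $\ip{\pi}{x-x'}\le L$ for all $x,x'\in B$, and put $\tau=1/L$. Let $x^*$ attain $\hat f(\pi)$. By irreducibility and (F1), each proper $S$ has slack at least $1$ at some point $v_S\in B$. In particular, $B$ has dimension $|U|-1$.

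\smallskip
\emph{Randomized version.} Let $\psi(\pi)$ be the logarithm of the average of $e^{\ip{\pi}{x}}$ over $B$. Then $x_\pi=\Ex X$, where $X$ has density proportional to $e^{\ip{\pi}{x}}$ on $B$.

The upper bound in (i) is clear. The set $(1-\tau)x^*+\tau B$ has at least a $\tau^k$ fraction of the volume of $B$, and $\ip{\pi}{x}\ge\hat f(\pi)-1$ on it. This gives the lower bound.

For (ii), a change of variables shows that $X$ lies in $(1-\tau)B+\tau v_S$ with probability at least $(1-\tau)^ke^{-1}\ge1/(2e)$. On this set the slack of $S$ is at least $\tau$.

For (iii) we use three properties of log-concave distributions~\cite{LV07}. Affine functions of $X$ are log-concave. A log-concave real variable $Z$ satisfies $\Ex Z^2=O((\Ex|Z|)^2)$. It deviates from its mean by more than $\lambda$ standard deviations with probability at most $e^{1-\lambda}$.

Apply the second property to $f(S)-X(S)\ge0$. It shows that $X(S)$ has standard deviation $O(\sigma_\pi(S))$. Hence $W=\ip{\pi'-\pi}{X-x_\pi}$ has mean zero and standard deviation $O(\delta)$. If $\delta$ is below a small constant, the tail bound gives $\Ex(e^W-1)^2=O(\delta^2)$. Also $\Ex e^W\ge1$. By Cauchy--Schwarz,
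\[
|x_{\pi'}(S)-x_\pi(S)|=\frac{\bigl|\Ex[(X(S)-x_\pi(S))(e^W-1)]\bigr|}{\Ex e^W}=O(\delta\,\sigma_\pi(S)).
\]

For (iv) we use log-concave sampling~\cite{LV06}. Suppose that a convex body of dimension at most $k$ has a membership oracle, contains a known ball of radius $a$, and has diameter at most $b$. Then the density proportional to $e^{\ip{\pi}{x}}$ on it can be sampled within total variation distance $\xi$, in time polynomial in $k$, $\log(b/a)$, $\log(2+b\|\pi\|)$ and $\log(1/\xi)$.

Here we may shift $\pi$ so that $\|\pi\|=m^{O(1)}$, and (F4) decides membership in $B$. Repeated use of the greedy algorithm finds $|U|$ affinely independent integral vertices. Their simplex contains a ball of radius $m^{-O(k)}$ within the affine hull of $B$.

In affine coordinates where $X$ has identity covariance, each coordinate has exponential tails. By Bernstein's inequality, the mean of $(k\varepsilon^{-1}\log m)^{O(1)}$ samples is within distance $\varepsilon'$ of $\Ex X$ in those coordinates, with the required probability. Here $\varepsilon'$ is a small constant times $\varepsilon$. On this event, every $X(S)$ has its mean estimated to within $\varepsilon'$ standard deviations, hence to within $\varepsilon\sigma_\pi(S)/2$. By (ii), we can round to $O(\log m)$ bits while keeping $\tilde x(U)=f(U)$.

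\smallskip
\emph{Deterministic version.} Let $Q=O(m)$ be a fixed upper bound on all slacks, and put
\[
\psi(\pi)=\max_{x\in B}\Bigl(\ip{\pi}{x}+\sum_{S\text{ proper}}\log\frac{f(S)-x(S)}{Q}\Bigr).
\]
The maximizer is unique, so it is the gradient $x_\pi$. The average $v$ of the points $v_S$ has slack $\sigma^v(S)\ge2^{-k}$ on every proper set. The upper bound in (i) is clear, and the choice $x=(1-\tau)x^*+\tau v$ gives the lower bound.

Optimality says that $\pi-\sum_{S\text{ proper}}\one_S/\sigma_\pi(S)$ is a multiple of $\one_U$. Taking the inner product with $x_\pi-v$ gives $\sum_{S\text{ proper}}\sigma^v(S)/\sigma_\pi(S)\le L+2^k$. This proves (ii).

For (iii), let $\beta$ be the largest value of $|\sigma_\pi(S)-\sigma_{\pi'}(S)|/\sigma_\pi(S)$ over proper $S$. Subtract the optimality conditions for $\pi$ and $\pi'$, and take the inner product with $x_{\pi'}-x_\pi$. We obtain
\[
\frac{\beta^2}{1+\beta}\le\sum_{S\text{ proper}}\frac{(\sigma_\pi(S)-\sigma_{\pi'}(S))^2}{\sigma_\pi(S)\sigma_{\pi'}(S)}
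=\sum_S\eta_S\bigl(\sigma_\pi(S)-\sigma_{\pi'}(S)\bigr)\le\delta\beta .
\]
Thus $\beta\le2\delta$ when $\delta\le1/2$.

For (iv), consider a point whose slacks are $t_S\sigma_\pi(S)$. By the optimality condition, its objective value is $\psi(\pi)-\sum_{S\text{ proper}}(t_S-1-\log t_S)$. So it suffices to maximize to within a small constant times $\varepsilon^2$ and to round as before. The ellipsoid method does this in the stated time~\cite{GLS}.
\qed
\end{proof}

\section{Algorithm for Matroidal \CRMM}\label{sec:algo}

Algorithm~\ref{alg:main} uses a procedure \Reduce. Given a network that has a circulation, \Reduce\ performs safe splits until the network is reduced. We first prove correctness from this specification, and then implement the procedure.

\begin{algorithm}[ht]
\caption{Matroidal \CRMM}\label{alg:main}
\begin{algorithmic}[1]
\STATE Construct $H_0$ and call \Reduce.
\FOR{$i=1$ to $r$}
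\STATE\label{st:join} For each $e\in E_i$: if both half-arcs of $e$ are present, replace them by an arc $(e^A,e^P)$ with bounds $[0,1]$; if only one is present, remove it.
\STATE\label{st:ret} Add a new \emph{return arc} $(t,s)$ with bounds $[0,m+1]$, and call \Reduce.
\STATE\label{st:raise} While this return arc is present, raise its lower bound by one and call \Reduce.
\ENDFOR
\STATE\label{st:final} While some arc $(e^A,e^P)$ is present, raise its lower bound to one and call \Reduce.
\STATE Return the edges $e$ whose arc $(e^A,e^P)$ was frozen at flow one.
\end{algorithmic}
\end{algorithm}

\subsection{Rank-maximality of the output}

Let $E_{\le i}=E_1\cup\dots\cup E_i$, and let $\mathcal M_i$ be the set of rank-maximal matchings of the instance restricted to $E_{\le i}$. Thus $\mathcal M_0=\{\emptyset\}$.

\begin{lemma}\label{lem:inv}
Whenever \Reduce\ is called, the network has a circulation. After iteration $i$ (or after Step~1, for $i=0$):
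\begin{enumerate}
\item[(i)] the integral circulations correspond to the pairs with $M_A\cap E_{\le i}=M_P\cap E_{\le i}\in\mathcal M_i$;
\item[(ii)] $s$ and $t$ lie in different components.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i=0$, this follows from the construction and Lemma~\ref{lem:pairs}. Assume both statements for $i-1$.

For $M\in\mathcal M_{i-1}$, the pair $(M,M)$ gives a circulation with no flow on the half-arcs of $E_i$. Hence any of these half-arcs that is frozen has flow zero.

Let $S$ be the component of $s$ before Step~\ref{st:join}. A circulation exists, so the values $f_j(V_j)$ of the blocks inside $S$ sum to zero. If both half-arcs of $e$ are present, then $e^A\in S$, while $e^P$ lies in the component of $t$. So all the new arcs $(e^A,e^P)$ leave $S$, the new return arc enters $S$, and $S$ cuts no other block. Summing conservation over $S$ shows that the flow on the return arc equals the total flow on the new arcs $(e^A,e^P)$.

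Given a circulation of the new network, drop the return arc and copy the flow of each new arc $(e^A,e^P)$ to its two half-arcs. Give flow zero to the other removed half-arcs. The result is a circulation of the old network in which the two halves of every $e\in E_i$ agree. This map is a bijection onto such circulations.

So after Step~\ref{st:ret}, the integral circulations correspond to the pairs that agree on $E_{\le i}$ and whose restriction to $E_{\le i-1}$ lies in $\mathcal M_{i-1}$. The pair $(M,M)$ is one of them. The flow on the return arc is $|M_A\cap E_i|\le m$.

By Lemma~\ref{lem:tight}(i) and (F2), an integral circulation survives each raise in Step~\ref{st:raise}. Safe splits lose none. Hence the surviving circulations are exactly those whose return flow is at least the current lower bound $\ell$. In particular $\ell\le m$, so the loop ends. At that point the return arc has been safely frozen at one of its bounds, and this bound cannot be $m+1$. Thus $\ell$ is the largest possible value of $|M_A\cap E_i|$, and exactly the pairs that attain it survive. This proves (i).

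Suppose that $s$ and $t$ now lie in one component. Every set that separates them cuts a block, and so has $F\ge1$. By (F2), a circulation would still exist if the frozen return flow were changed from $\ell$ to $\ell+1$. Splits only shrink polytopes, so this contradicts the maximality of $\ell$. This proves (ii).

Finally, Lemma~\ref{lem:tight}(i) covers the calls in Step~\ref{st:final}.
\qed
\end{proof}

After Step~\ref{st:final}, an integral circulation remains and all arcs $(e^A,e^P)$ are frozen. By Lemma~\ref{lem:inv}(i) with $i=r$, the output is a rank-maximal matching.

\subsection{Reducing the network}

We use the following data structure.

\begin{theorem}[{\cite[Definition 5.2 and Theorem 5.4]{BCK}}]\label{thm:ds}
Consider an undirected graph with edge weights $w$, a vector $g$ on its nodes with sum zero, a vector $y$ on its nodes, and a threshold $\varepsilon$. Let $n$ bound the size of the graph and the number of operations. Assume that the weights, their reciprocals and the entries of $g$ are bounded by $n^{O(1)}$. For some $\alpha=n^{o(1)}$, a deterministic data structure supports the following in amortized time $n^{o(1)}$ per operation or reported edge.
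\begin{itemize}
\item Insert or delete an edge, move an amount of $g$ from one node to another, or read an entry of $y$.
\item After each update, obtain numbers $\gamma\le0$ and $\omega$ such that, for an implicitly stored node set $C$,
\[
\gamma=g(C),\qquad w(\partial C)\le\omega,\qquad \frac{\gamma}{\omega}\le\frac1\alpha\min_{S}\frac{g(S)}{w(\partial S)},
\]
where $S$ ranges over the nontrivial cuts.
\item \emph{Toggle} by $0<\eta\le1/\omega$, that is, add $\eta\one_C$ to $y$. The structure then reports a set of edges. This set includes every edge $ab$ for which $w(ab)(y(a)-y(b))$ has changed by at least $\varepsilon$ since the edge was inserted or last reported.
\end{itemize}
In $T$ toggles, at most $n^{o(1)}T/\varepsilon$ edges are reported in total.
\end{theorem}

One copy of this structure serves all calls to \Reduce. We take $n$ to be a sufficiently large fixed power of $m$, so $\alpha=m^{o(1)}$. Set
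\[
\Lambda=m^3,\qquad \kappa=\frac1{2\alpha k^2},\qquad \varepsilon=\frac{\kappa}{12c_0k^8}.
\]

\noindent{\bf Prices:}
We keep a price vector $\pi\in\mathbb R^V$, with $\pi=y=0$ initially. A toggle changes $\pi$ in the same way as $y$. In addition, just before Step~\ref{st:join}, we \emph{shift} the prices on the component of $t$ by a constant so that $\pi(s)=\pi(t)$. This is possible by Lemma~\ref{lem:inv}(ii).

The shift requires no work, because we only need price differences inside blocks. Each block stores $\pi-y$ on its nodes, up to an additive constant. Neither toggles nor shifts change this information, and the pieces of a split block inherit it. A new return arc has price difference zero. For a new arc $(e^A,e^P)$, the difference is read from the two half-arcs:
\begin{equation}\label{eq:join}
\pi(e^A)-\pi(e^P)=\bigl(\pi(e^A)-\pi(s)\bigr)+\bigl(\pi(t)-\pi(e^P)\bigr).
\end{equation}

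\noindent{\bf Refreshing a block:}
To \emph{refresh} a block, we first split it repeatedly, as long as one of two rules applies to a piece.
\begin{itemize}
\item If the piece is not irreducible, split it at a proper set $T$ with $f(T)+f(U\setminus T)=f(U)$.
\item If two consecutive prices in the piece differ by more than $\Lambda$, split it at the set of nodes above this gap.
\end{itemize}
For each resulting block $j$ with at least two nodes, we compute $\tilde x_j$ by Lemma~\ref{lem:smooth}(iv) at the current prices. Let $\tilde\sigma_j$ be its slack, and let $w_j$ be the weights~\eqref{eq:w} defined by $\tilde\sigma_j$. For a block with one node, $\tilde x_j$ is the only point of its polytope. In the data structure, we delete the edges of the old block and insert a clique with weights $w_j$ for each new block. We also update $g$ so that $g=\sum_j\tilde x_j$. When Algorithm~\ref{alg:main} removes or changes an arc, its edge and its contribution to $g$ are removed as well.

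After the splits, the prices in a block differ by at most $k\Lambda$. So by Lemma~\ref{lem:smooth}(ii), all clique weights lie between a fixed $w_{\min}=m^{-O(1)}$ and $O(m)$. To keep the graph connected, we add a permanent spanning star with edges of weight $w_{\min}/|V|$. Reports of star edges are ignored.

\begin{algorithm}[ht]
\caption{\Reduce}\label{alg:reduce}
\begin{algorithmic}[1]
\STATE Refresh every block that is new or has been changed.
\WHILE{$\gamma<0$ and $\gamma\le-\kappa\omega$}
\STATE Toggle by a power of two $\eta$ with $\varepsilon/(2\omega)\le\eta\le\varepsilon/\omega$.
\STATE Refresh every block that owns a reported edge.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

For now, assume that all computations from Lemma~\ref{lem:smooth}(iv) succeed. We measure progress by
\[
\Psi(\pi)=\sum_j\psi_j(\pi),
\]
where $\psi_j$ is given by Lemma~\ref{lem:smooth}, and $\psi_j=\hat f_j$ for a block with one node. The algorithm never evaluates $\Psi$.

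Let $d_j$ be the change in the prices on $V_j$ since block $j$ was last refreshed. Before a toggle, each edge of the block has $w_j(ab)|d_j(a)-d_j(b)|<\varepsilon$, since none of them has been reported. An edge leaving $C$ has weight at most $\omega$, so the toggle adds at most $\varepsilon$. Therefore
\begin{equation}\label{eq:drift}
w_j(ab)\,|d_j(a)-d_j(b)|\le2\varepsilon
\end{equation}
holds at all times, including along the segment traced by a toggle. It follows that prices in a block always differ by at most $k\Lambda+2/w_{\min}=m^{O(1)}$. So Lemma~\ref{lem:smooth}(i) gives a single bound $R=O(\theta\log m)$ with
\begin{equation}\label{eq:R}
\hat f_j(\pi)-R\le\psi_j(\pi)\le\hat f_j(\pi).
\end{equation}

\begin{lemma}\label{lem:descent}
Each toggle decreases $\Psi$ by at least $\kappa\varepsilon/4$.
\end{lemma}
\begin{proof}
Fix a point on the segment traced by the toggle, and a block $j$ with at least two nodes. Let $x$ be the gradient of $\psi_j$ at this point. Let $x^0$ be the gradient at the last refresh, and $\sigma^0$ its slack. Then $\sigma^0\le2\tilde\sigma_j$.

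By \eqref{eq:drift} and Lemma~\ref{lem:graph}(ii), we can write $d_j=\sum_S\eta_S\one_S$ with
\[
\sum_S|\eta_S|\sigma^0(S)\le2\cdot k^3\cdot\frac{k^2}{2}\cdot2\varepsilon=2k^5\varepsilon\le1/c_0 .
\]
Parts (iii) and (iv) of Lemma~\ref{lem:smooth} now give, for all $S\subseteq V_j$,
\[
|x(S)-\tilde x_j(S)|\le(2c_0k^5+1)\varepsilon\,\sigma^0(S)\le6c_0k^5\varepsilon\,\tilde\sigma_j(S).
\]
Expanding $\one_{C\cap V_j}$ by Lemma~\ref{lem:graph}(ii), we conclude that
\[
|x(C\cap V_j)-\tilde x_j(C\cap V_j)|\le6c_0k^8\varepsilon\,w_j(\partial(C\cap V_j))=\frac\kappa2\,w_j(\partial(C\cap V_j)).
\]
Blocks with one node contribute no error. Summing over the blocks, the derivative of $\Psi$ in direction $\one_C$ is at most $\gamma+\kappa\omega/2\le-\kappa\omega/2$ along the whole segment. The step has length $\eta\ge\varepsilon/(2\omega)$.
\qed
\end{proof}

\begin{lemma}\label{lem:stop}
Suppose that \Reduce\ stops and the network has a circulation. Then the network is reduced.
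\end{lemma}
\begin{proof}
All blocks have been refreshed, so they are irreducible. Suppose that a tight set $S$ cuts a block. Then the clique edges leaving $S$ weigh at least $w_{\min}$, which exceeds the weight of the whole star. By Lemma~\ref{lem:graph}(i),
\[
g(S)=F(S)-\sum_j\tilde\sigma_j(S\cap V_j)\le-\frac1{k^2}\sum_jw_j(\partial(S\cap V_j))\le-\frac{w(\partial S)}{2k^2}.
\]
Theorem~\ref{thm:ds} then gives $\gamma/\omega\le-\kappa$, so the loop would not have stopped.
\qed
\end{proof}

The next lemma is the reason why the number of ranks does not enter the running time.

\begin{lemma}\label{lem:total}
All splits made by \Reduce\ are safe. The total number of toggles during Algorithm~\ref{alg:main} is $O(m\theta\log m/(\kappa\varepsilon))$.
\end{lemma}
\begin{proof}
We argue by induction along the execution. As long as all earlier splits were safe, Lemmas~\ref{lem:stop} and~\ref{lem:inv} apply to the execution so far. In particular, the network has a circulation, and so $\hat F(\pi)\ge0$.

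Count an arc with a raised lower bound as a new block. There are at most $m$ joined arcs and $r\le m$ return arcs. Iteration $i$ makes at most $|E_i|$ raises, and Step~\ref{st:final} makes at most $m$. A block with $b$ nodes gives rise to fewer than $2b$ pieces. Hence at most $N=O(m)$ blocks ever exist.

We claim that no operation other than a toggle increases $\hat F(\pi)$.
\begin{itemize}
\item A shift changes neither $\hat F$ nor $\Psi$, because the values $f_j(V_j)$ sum to zero over a component.
\item A split or a raise shrinks a polytope. So does the removal of a half-arc, which amounts to fixing its flow at zero.
\item A new return arc has $\hat f(\pi)=0$, since $\pi(s)=\pi(t)$.
\item An arc $(a,b)$ with bounds $[0,1]$ has $\hat f(\pi)=\max\{\pi(a)-\pi(b),0\}$. By~\eqref{eq:join}, a joined arc contributes no more than its two half-arcs did.
\end{itemize}
This proves the claim. Together with \eqref{eq:R}, it shows that a change to the network, including the refresh that follows, increases $\Psi$ by at most $R$ for each block that it removes or replaces. All increases therefore add up to at most $NR$.

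Initially $\Psi\le\hat F(0)=0$, and toggles decrease $\Psi$. So $\Psi\le NR$ throughout. By \eqref{eq:R}, after each toggle,
\[
\hat F(\pi)\le\Psi(\pi)+NR\le2NR=O(m^2\log m),
\]
which is at most $\Lambda$ for large $m$. By the claim, the bound also holds between toggles. Lemma~\ref{lem:tight}(ii) now shows that the next split at a gap is safe. A split under the first rule is always safe. This completes the induction.

Finally, $\Psi\ge\hat F-NR\ge-NR$. So the toggles decrease $\Psi$ by at most $2NR$ in total. By Lemma~\ref{lem:descent}, there are at most $8NR/(\kappa\varepsilon)$ of them.
\qed
\end{proof}

Lemmas~\ref{lem:stop} and~\ref{lem:total} show that \Reduce\ terminates and meets its specification.

\medskip
\noindent{\bf Running time:}
We have $1/\kappa\le1/\varepsilon=m^{o(1)}k^{O(1)}$. By Lemma~\ref{lem:total} and Theorem~\ref{thm:ds}, there are $m^{1+o(1)}\theta k^{O(1)}$ toggles and reported edges. Each refresh is caused by a reported edge or by one of the $O(m)$ new blocks. It needs $k^{O(1)}$ submodular minimizations, $O(k^2)$ operations on the data structure, and at most $k$ uses of Lemma~\ref{lem:smooth}(iv). Since $\theta,k\le2m$, the number of operations is bounded by a fixed power of $m$, as assumed in the choice of $n$. All stored prices, points and weights have $O(\log m)$ bits.

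In the randomized version $\theta=k\le\Delta+1$, so the total time is $m^{1+o(1)}\Delta^{O(1)}$. We stop the algorithm if it exceeds this bound. By a union bound, all uses of Lemma~\ref{lem:smooth}(iv) succeed with probability at least $1-1/m$. This proves Theorem~\ref{thm:main}(a).

If $\Delta\le\log_2m$, then $2^k\le2m$, and the deterministic version takes $m^{1+o(1)}2^{O(\Delta)}$ time. If $\Delta>\log_2m$, we run a classical weighted matroid intersection algorithm~\cite{Sch} instead. The two matroids are the direct sums over the applicants and over the posts, and an edge of rank $i$ has weight $(m+1)^{r-i}$. This takes $(m\Delta)^{O(1)}=2^{O(\Delta)}$ time, which proves Theorem~\ref{thm:main}(b).

\section{Hardness for non-matroidal classifications}\label{sec:hard}

We now prove Theorem~\ref{thm:hard}. The reduction rests on the local form of the matroid exchange axiom~\cite[Theorem 39.1]{Sch}: a non-empty family closed under subsets is a matroid if the axiom holds for all members $I,J$ with $|I\setminus J|=1$ and $|J\setminus I|=2$. Since $\Gamma$ is not matroidal, its ground set contains a set $D$ and distinct elements $a,b,c\notin D$ such that
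\begin{equation}\label{eq:bad}
\begin{aligned}
&D\cup\{a,b\}\text{ and }D\cup\{c\}\text{ are feasible},\\
&D\cup\{a,c\}\text{ and }D\cup\{b,c\}\text{ are not}.
\end{aligned}
\end{equation}

Satisfiability is \NP-complete for formulas in conjunctive normal form in which each variable occurs at most three times~\cite{Tov}. Take such a formula $\phi$. Remove repeated literals and tautological clauses, eliminate pure literals, and negate variables where necessary. Then each variable occurs negatively in exactly one clause, and positively in one or two other clauses. We build the following instance.

\smallskip
\noindent{\bf Posts:} Each variable $x$ has a post $p_x$ that carries a copy of $\Gamma$. We call the elements of its ground set \emph{roles}. Each role is filled by one neighbor of $p_x$.

\smallskip
\noindent{\bf Applicants:} Each clause is an applicant, adjacent to the posts of its variables. At $p_x$, the clause containing $\neg x$ fills role $c$. The clauses containing $x$ fill role $a$ and, if there are two, role $b$. Each role in $D$ is filled by a new applicant with no other neighbor. Each remaining role is filled by a new applicant who is also adjacent to a private post.

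\smallskip
\noindent{\bf Preferences and quotas:} All edges have rank $1$. The applicants and the private posts have quota one and no classes.

\smallskip
Since $\Gamma$ is fixed, the size of this instance is linear in that of $\phi$.

\begin{lemma}\label{lem:sat}
Some feasible matching matches all applicants if and only if $\phi$ is satisfiable.
\end{lemma}
\begin{proof}
Given a satisfying assignment, match each clause to the post of a variable that satisfies it. Match the applicants with roles in $D$ to their only neighbors, and all others to their private posts. The roles used at $p_x$ form a subset of $D\cup\{a,b\}$ if $x$ is true, and of $D\cup\{c\}$ if $x$ is false. By \eqref{eq:bad}, the matching is feasible.

Conversely, suppose that a feasible matching matches all applicants. Then every $p_x$ uses all roles in $D$. Set $x$ to false exactly when $p_x$ uses role $c$. A clause matched in role $c$ is then satisfied. If a clause is matched to $p_x$ in role $a$ or $b$, then \eqref{eq:bad} shows that $p_x$ does not use role $c$. So $x$ is true, and this clause is satisfied too.
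\qed
\end{proof}

With a single rank, a rank-maximal matching is a feasible matching of maximum size. By Lemma~\ref{lem:sat}, finding one decides whether $\phi$ is satisfiable. This proves Theorem~\ref{thm:hard}.

\begin{thebibliography}{99}
\bibitem{AKMSV} K.~Axiotis, A.~Karczmarz, A.~Mukherjee, P.~Sankowski, A.~Vladu. Decomposable submodular function minimization via maximum flow. ICML 2021.
\bibitem{BCK} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P.~Liu, S.~Meierhans, M.~Probst Gutenberg, S.~Sachdeva. Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality. FOCS 2024. Numbering as in arXiv:2407.10830.
\bibitem{BE} S.~Bubeck, R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT 2015.
\bibitem{CHL} P.~Charbit, M.~Habib, V.~Limouzy, F.~de Montgolfier, M.~Raffinot, M.~Rao. A note on computing set overlap classes. Inf. Process. Lett. 108, 2008.
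\bibitem{CKL} L.~Chen, R.~Kyng, Y.~P.~Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.
\bibitem{Dah} E.~Dahlhaus. Parallel algorithms for hierarchical clustering and applications to split decomposition and parity graph recognition. J. Algorithms 36, 2000.
\bibitem{DJLPY} S.~Dong, H.~Jiang, Y.~T.~Lee, S.~Padmanabhan, G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS 2022.
\bibitem{Edm} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In Combinatorial Structures and Their Applications, 1970.
\bibitem{EN} A.~Ene, H.~L.~Nguyen. A faster scaling algorithm for maximum weight matroid intersection. arXiv:2611.15822, 2026.
\bibitem{FK} T.~Fleiner, N.~Kamiyama. A matroid approach to stable matchings with lower quotas. SODA 2012.
\bibitem{Fuj} S.~Fujishige. Submodular Functions and Optimization, 2nd edition. Elsevier, 2005.
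\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.
\bibitem{HKK} C.-C.~Huang, N.~Kakimura, N.~Kamiyama. Exact and approximation algorithms for weighted matroid intersection. Math. Program. 177, 2019.
\bibitem{IKMMP} R.~W.~Irving, T.~Kavitha, K.~Mehlhorn, D.~Michail, K.~Paluch. Rank-maximal matchings. ACM Trans. Algorithms 2(4), 2006.
\bibitem{Kam} N.~Kamiyama. Popular matchings with ties and matroid constraints. SIAM J. Discrete Math. 31, 2017.
\bibitem{LM} E.~L.~Lawler, C.~U.~Martel. Computing maximal ``polymatroidal'' network flows. Math. Oper. Res. 7, 1982.
\bibitem{Li} J.~Li. Balancing weights, directed sparsification, and augmenting paths. arXiv:2604.14633, 2026.
\bibitem{LW} J.~Li, A.~Wice. Maximum flow without the outer IPM. arXiv:2608.17384, 2026.
\bibitem{LV06} L.~Lov\'asz, S.~Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS 2006.
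\bibitem{LV07} L.~Lov\'asz, S.~Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms 30, 2007.
\bibitem{NNP} M.~Nasre, P.~Nimbhorkar, N.~Pulath. Dichotomy results for classified rank-maximal matchings and popular matchings. arXiv:1805.02851, 2018.
\bibitem{Oxl} J.~Oxley. Matroid Theory, 2nd edition. Oxford University Press, 2011.
\bibitem{Pal} K.~Paluch. Capacitated rank-maximal matchings. CIAC 2013.
\bibitem{Sch} A.~Schrijver. Combinatorial Optimization: Polyhedra and Efficiency. Springer, 2003.
\bibitem{Tov} C.~A.~Tovey. A simplified NP-complete satisfiability problem. Discrete Appl. Math. 8, 1984.
\bibitem{Tu} T.-W.~Tu. Subquadratic weighted matroid intersection under rank oracles. ISAAC 2022.
\bibitem{Wice} A.~Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
\end{thebibliography}

\end{document}
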